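# Sequential Robust Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive catalogs lead a user to an item by asking questions, and they can learn from past searches which questions to ask. Sequential Bayesian search does this well when the targets are i.i.d. We ask what a deterministic system can guarantee when the targets are arbitrary, relative to the best fixed tree in hindsight. For $M$ items and a worst-case question pool, we determine the answer, including the leading constant. The optimal competitive ratio is $\ln M\pm O(\ln\ln M)$. For polynomial-time algorithms, the threshold is twice as large: $(2+\epsilon)\ln M$ is achievable, and $(2-\epsilon)\ln M$ is not unless P = NP. Finally, we show that the Bayesian optimal algorithm is exponentially worse. Its ratio is $\sqrt M$, up to a factor of $O(\sqrt{\ln M})$.

## 1. Introduction

A person who browses a catalog of movies or songs walks down a tree of menus. If the same person returns every day, the system can rebuild the tree so that likely items are found sooner. Wen et al. (2013) formalized this problem and proposed *sequential Bayesian search*. Their algorithms count past targets and build a tree for the estimated preferences, either optimally (SBS\*) or greedily (SBS). Both algorithms are deterministic, and both are analyzed for i.i.d. targets.

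Real searches are rarely i.i.d. Users work through a series, tire of a genre, and share accounts. For special kinds of questions, such as comparisons or unrestricted yes-or-no questions, this hardly matters. Deterministic methods stay within a constant factor of the best fixed tree on every sequence. A catalog, however, comes with its own irregular pool of questions.

In this work, we ask how close a deterministic system can stay to the best fixed tree when *both the pool and the targets are arbitrary*. First, we show that the best ratio is $(1+o(1))\ln M$. Second, we attain the ratio $(2+\epsilon)\ln M$ in polynomial time. We call the two algorithms *sequential robust search*, SRS\* and SRS. Third, we prove that the extra factor of two is necessary unless P = NP. Finally, we show that counting past targets loses a polynomial factor, even when the tree is optimized exactly. Table 1 summarizes the results.

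| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\ln M-7\ln\ln M-O(1)$ | $\ln M+\frac12\ln\ln M+O(1)$ |
| Deterministic and efficient | $(2-\epsilon)\ln M$, unless P = NP | $(2+\epsilon)\ln M$ |
| SBS\* | $\Omega(\sqrt{M/\ln M})$ | $4\sqrt M$ |

*Table 1. Competitive ratios on worst-case pools. The last lower bound also holds for SBS.*

Section 2 defines the model and Section 3 reviews earlier work. We present the algorithms in Section 4 and analyze them in Section 5. Section 6 proves the lower bounds and analyzes Bayesian search. Section 7 concludes.

## 2. Problem Setup and Notation

There is a set $\mathcal I$ of $M\ge2$ *items* and a *pool* $\mathcal Q$ of *questions* $q:\mathcal I\to\{0,1\}$. Any two items differ on some question. A search asks questions until the *version space* $U$, the set of items consistent with all answers, is a singleton. A search policy is a *tree* $T$, and $N(T,i)$ is the depth of item $i$. Questions that do not split $U$ are skipped, so every tree has $M-1$ internal nodes.

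In episode $t=1,\dots,\tau$, a deterministic algorithm chooses a tree $T_t$ based on the past targets. It then pays $N(T_t,i_t)$ to find the new target $i_t$. We assume nothing about the targets, and compare the algorithm to
$$\mathrm{OPT}=\min_T\sum_{t=1}^\tau N(T,i_t).$$

**Definition 1.** *An algorithm is **$C$-competitive** on a pool if there is a constant $b$ such that every sequence of targets satisfies*
$$\sum_{t=1}^\tau N(T_t,i_t)\le C\cdot\mathrm{OPT}+b.$$
*It is **efficiently $C$-competitive** if this holds on all pools, $b$ is polynomial in $M$ and $|\mathcal Q|$, and $T_t$ is computed in time polynomial in $M$, $|\mathcal Q|$, and $t$.*

The bound on $b$ prevents an algorithm from waiting exponentially many episodes and then using brute force.

Suppose that the targets are i.i.d. and the optimal expected depth is $N^*$. Then $\mathbb E[\mathrm{OPT}]\le\tau N^*$. So the $C$-scaled regret of a $C$-competitive algorithm, in the sense of Wen et al. (2013), is at most $b$ for all horizons and preferences.

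We use the following equivalent description of their algorithms. Under the prior $\mathrm{Dir}(\alpha)$, let $w(i)$ be $\alpha(i)$ plus the number of past searches for $i$. SBS\* uses a tree that minimizes $\sum_i w(i)N(T,i)$. SBS always asks a question that maximizes the weight of the lighter of the two parts of $U$.

## 3. Related Work

Competing with the best fixed structure is known as *static optimality*. Constant ratios are attained by frequency counting for lists (Bentley & McGeoch, 1985), splay trees for comparisons (Sleator & Tarjan, 1985), and dynamic Huffman codes for unrestricted questions (Vitter, 1987). We know of no earlier result of this kind for deterministic search with a general pool.

For a known distribution, greedy trees give logarithmic approximations (Kosaraju et al., 1999; Dasgupta, 2005). Zhuo & Nagarajan (2025) obtain the factor $8(1+\ln M)$. Szyfelbein (2026) approximates the maximum and the uniform average depth simultaneously. These results control one or two statistics of a tree, whereas we must control the depth of every item. From this literature we borrow the idea of following the majority answers through an optimal tree.

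With private randomness and targets fixed in advance, Hedge (Freund & Schapire, 1997) has expected ratio $1+\epsilon$, in exponential time. Approximation algorithms can be converted into efficient online algorithms (Kakade et al., 2009; Garber, 2017), but the conversion is also randomized. Like these works, we run gradient descent (Zinkevich, 2003) on points that need not be feasible. We combine it with the round-or-cut method (Carr et al., 2000) and an exponential potential in the style of Young (1995).

The closest work is that of Fotakis et al. (2020) on online min-sum set cover, where the policy is a list and reordering is also charged. They round the Hedge distribution to a single list and obtain the ratio $\Theta(r)$ for requests of size $r$. They also prove a square-root lower bound for a frequency-based rule. SRS\* follows their template. Its rounding step is related to restart schedules (Luby et al., 1993), and routine doubling would already give $O(\ln M)$ there. We contribute a schedule with the optimal constant, and a different, polynomial-time rounding that is optimal among efficient algorithms. Korman (2004) previously used hardness of approximation to limit efficient online algorithms.

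## 4. Sequential Robust Search

Our algorithms do not estimate preferences. Instead, they learn a *budget* $d(i)$ for each item, so that the budgets of the targets sum to about OPT. They then build one tree in which every item $i$ has depth at most about $C\,d(i)$.

### 4.1. Algorithm SRS\*

Let $k$ be the least integer such that $k^k/k!>M$. By Stirling's formula, $k=\ln M+\frac12\ln\ln M+O(1)$.

**Lemma 1.** *Let $\mu$ be a distribution over trees and $d(i)=\mathbb E_{T\sim\mu}[N(T,i)]$. Then some tree $T'$ satisfies $N(T',i)\le k\,d(i)$ for all $i$.*

*Proof.* Draw $k$ trees independently from $\mu$. Give tree $r$ the speed $v_r=\sum_{s=r}^k1/s$, and let $v_{k+1}=0$. Run the trees in parallel, asking the $s$-th question of tree $r$ at time $s/v_r$. Since $\sum_r v_r=k$, at most $k\,d(i)$ questions are asked by time $d(i)$.

Fix $i$ and let $p_r=\Pr_{T\sim\mu}[N(T,i)>v_rd(i)]$. Then
$$d(i)=\int_0^\infty\Pr[N(T,i)>z]\,dz\ \ge\ \sum_{r=1}^k(v_r-v_{r+1})\,d(i)\,p_r,$$
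so $\sum_r p_r/r\le1$. By the AM–GM inequality, $\prod_r p_r\le k!/k^k<1/M$. This product bounds the probability that $i$ is unidentified at time $d(i)$. A union bound over the items completes the proof. □

> **Algorithm 1: SRS\*.** In episode $t$:
>
> 1. Let $\mu_t(T)\propto(1-1/k)^{\sum_{s<t}N(T,i_s)/M}$.
> 2. Search with the first tree, in a fixed order, that satisfies Lemma 1 for $\mu_t$.

### 4.2. Algorithm SRS

A distribution over all trees is too large to maintain. SRS keeps polynomially many statistics, which need not come from any distribution. When these cannot be rounded, it finds a linear inequality that they violate and every real tree satisfies.

Fix $\epsilon$ such that $1/\epsilon\ge100$ is an integer, and assume that $M$ is sufficiently large in terms of $\epsilon$. Let $L=\lceil\ln M\rceil$, $\kappa=M^{-2}$, and $h_0=1$. For $m\ge1$, let
$$h_m=(m+1/\epsilon)^4,\qquad \eta_m=\frac{2}{h_m-h_{m-1}},\qquad n_m=\frac{2L}{\eta_m}.$$
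Since $h_m-h_{m-1}\ge(m+1/\epsilon)^3$, we have
$$\sum_{m\ge1}\eta_m\le\epsilon^2,\qquad\sum_{m\ge1}\eta_m^2h_m\le4\epsilon.\tag{1}$$

An *answer vector* is any $a\in\{0,1\}^{\mathcal Q}$, and we identify each item with its answers. Let $\mathcal A$ be the set of coordinatewise majorities of three items, with repetition allowed. Thus $\mathcal I\subseteq\mathcal A$ and $|\mathcal A|\le M^3$. Every answer vector follows a path in $T$ to a leaf. Let $B_T(a,j)\ge1$ be the number of internal nodes shared by the paths of $a$ and $j$.

**Definition 2.** *A **profile** $x$ consists of budgets $d(i)\in[1,M]$ and credits $c_m(a,j)\in[0,1]$, for $i,j\in\mathcal I$, $a\in\mathcal A$, and $1\le m\le M$. The profile $x^T$ of a tree $T$ is*
$$d(i)=N(T,i),\qquad c_m(a,j)=y_m(B_T(a,j)),\qquad\text{where } y_m(s)=\max\{0,1-s/h_m\}.$$

We set $c_0\equiv0$, which agrees with $y_0$. For a distribution $p$ on items, we write $c_m(a,p)=\sum_jp(j)c_m(a,j)$.

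**Lemma 2.** *The profile of every tree satisfies the following inequalities.*

**(V1)** *For all $m\ge1$, $a\in\mathcal A$, and $i,j\in\mathcal I$, both $c_m(a,i)$ and $c_m(i,j)$ are at least $1-d(i)/h_m$.*

**(V2)** *For nonempty $S\subseteq\mathcal I$, the average of $d$ over $S$ is at least $\log_2|S|$.*

**(V3)** *For nonempty $V\subseteq\mathcal I\setminus\{i\}$, we have $d(i)\ge|V|/\max_q|\{j\in V:q(j)\ne q(i)\}|$.*

**(V4)** *Let $p$ be a distribution on items, $z$ be any answer vector, and $\delta=\max_qp\{j:q(j)\ne z(q)\}$. Let $\nu$ be a distribution on $\mathcal A$ such that $\nu\{a:a(q)\ne z(q)\}\le3\delta^2$ for all $q$. Then for all $m\ge1$ and $a'\in\mathcal A$,*
$$\mathbb E_{a\sim\nu}[c_m(a,p)]-c_{m-1}(a',p)\le\frac{\delta}{\eta_m}+3\delta^2h_m+\delta+\max_jp(j).$$

*Proof.* (V1) holds because $B_T(a,i)$ and $B_T(i,j)$ are at most $N(T,i)$. (V2) follows from Kraft's inequality and convexity. (V3) holds because the questions on the path of $i$ separate it from all of $V$.

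For (V4), define $c_m(z,\cdot)$ by the formula in Definition 2, even if $z\notin\mathcal A$. We add three bounds.

First, with probability at least $1-3\delta^2h_m$, the vector $a\sim\nu$ agrees with $z$ on the first $h_m$ questions of the path of $z$, or on all of them if the path is shorter. In this case $c_m(a,\cdot)=c_m(z,\cdot)$. Hence
$$\mathbb E_{a\sim\nu}[c_m(a,p)]-c_m(z,p)\le3\delta^2h_m.$$

Second, set aside the item at the leaf of $z$. Any other item $j$ with $B_T(z,j)=s$ disagrees with $z$ on the $s$-th question of that path, so these items have mass at most $\delta$. Moreover, $y_m\ge y_{m-1}$ and $\sum_{s\ge1}y_m(s)=(h_m-1)/2$. Hence
$$c_m(z,p)-c_{m-1}(z,p)\le\delta/\eta_m+\max_jp(j).$$

Third, $B_T(a',j)>B_T(z,j)$ only if the paths of $a'$ and $z$ diverge and $j$ disagrees with $z$ at that node. Such items have mass at most $\delta$. Since $y_{m-1}$ is nonincreasing with values in $[0,1]$,
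$$c_{m-1}(z,p)-c_{m-1}(a',p)\le\delta.\qquad\square$$

Each inequality in Lemma 2 has the form $\langle g,x\rangle\le\beta$ with $\|g\|_2\le2$. A *test* of the inequality *fails* if $\langle g,x\rangle>\beta+\kappa$.

Algorithm 2 describes a search. The procedure $\mathrm{Round}(x)$ simulates it for all $M$ targets, and returns either the resulting tree or the vector $g$ of a failed test. Ties are broken by a fixed rule.

> **Algorithm 2: Round$(x)$.** Start with $U=\mathcal I$, update $U$ after each answer, and stop as soon as $|U|=1$.
>
> *Opening.*
>
> 1. Let $S$ be the $2^{h_1/\epsilon}$ items with the smallest budgets. Test all of (V1), and test (V2) for $S$.
> 2. While $|U\cap S|\ge2$, ask a question that splits $U\cap S$.
> 3. If $U\cap S=\{u\}$ and $d(u)\le h_1$, repeat the following while $u\in U$. Test (V3) for $u$ and $U\setminus\{u\}$, and ask the question that separates the most items of $U$ from $u$.
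>
> *Main stage.* Set $w\equiv1$ and $\bar c_0\equiv0$. In phase $m=1,2,\dots$, repeat steps 4–8 exactly $n_m$ times.
>
> 4. Let $W=w(U)$ and let $u$ be a heaviest item of $U$. Call $u$ the *leader* if $(1+\eta_m)(W-w(u))<W$.
> 5. If there is no leader, let $p\propto w$ on $U$, and let $z$ be the vector of $p$-majority answers. Let $\nu$ be the law of the majority of three independent draws from $p$. Let $a\in\mathcal A$ minimize $c_m(a,p)$.
> 6. If $u$ is the leader, let $p\propto w$ on $U\setminus\{u\}$. Let $z=a=u$, and let $\nu$ be the point mass at $u$.
> 7. Test (V4) for $p$, $z$, $\nu$, $m$, and all $a'\in\mathcal A$. Ask a question that attains $\delta$.
> 8. Multiply each $w(j)$ by $1+\eta_m\Delta(j)$, where $\Delta(j)=c_m(a,j)-\bar c_{m-1}(j)$.
>
> At the end of the phase, let $\bar c_m$ be the average of the $n_m$ vectors $c_m(a,\cdot)$ used in it.

The condition on $\nu$ in (V4) holds in step 5 because a wrong majority requires two draws from a set of mass at most $\delta$. Every question that Algorithm 2 asks splits $U$, so there are fewer than $M$ steps and phases.

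Informally, an item with credit $c$ has weight about $M^{2c}$, and the questions keep the weight outside the leader below about $M$. Once $h_m$ exceeds $2d(i)$, the target $i$ has credit above $1/2$ and becomes the leader. Its rivals then receive credit above $1/2$ too, so none of them can still be present. This takes about $Lh_m\approx2L\,d(i)$ questions.

> **Algorithm 3: SRS.** Start with the all-ones profile $x$. In episode $t$:
>
> 1. While $\mathrm{Round}(x)$ returns a vector $g$, replace $x$ by $x-\kappa g/4$, clipped to the box of profiles and rounded to the grid.
> 2. Search with the tree $\mathrm{Round}(x)$ and observe $i_t$.
> 3. Set $d(i_t)\leftarrow\max\{1,d(i_t)-\epsilon\}$.

The grid consists of the multiples of a number $1/\mathrm{poly}(M)$ that divides $\epsilon$. We choose it so fine that rounding changes the squared distance to any profile by at most $\kappa^2/8$.

## 5. Analysis

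### 5.1. Analysis of Algorithm SRS\*

**Theorem 1.** *On every pool and sequence, SRS\* pays at most $(k+1)\,\mathrm{OPT}+k^2M^2\ln|\mathcal Q|$, where $k=\ln M+\frac12\ln\ln M+O(1)$.*

*Proof.* Consider Hedge with $n$ experts, losses in $[0,1]$, and parameter $\beta\in(0,1)$. If the best expert has total loss $\ell$, the expected loss of Hedge is at most $(\ell\ln(1/\beta)+\ln n)/(1-\beta)$ (Freund & Schapire, 1997, Theorem 2).

A tree is determined by its questions in preorder, so there are at most $|\mathcal Q|^M$ trees. Take the losses $N(T,i_t)/M$ and $\beta=1-1/k$. Since $k\ln(1/\beta)\le1+1/k$,
$$\sum_t\mathbb E_{T\sim\mu_t}[N(T,i_t)]\le(1+1/k)\,\mathrm{OPT}+kM^2\ln|\mathcal Q|.$$
By Lemma 1, SRS\* pays at most $k$ times this amount. □

### 5.2. Analysis of Algorithm SRS

**Theorem 2.** *For fixed $\epsilon$ and sufficiently large $M$, SRS is efficiently $(2+O(\epsilon))\ln M$-competitive, with $b=O(M^5\ln M/\epsilon)$. The hidden constants are absolute. The same bound holds on every interval of episodes, against the best tree for that interval.*

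The proof uses two lemmas. During phase $m$, define the potential
$$\Phi=\min\Big\{W,\ (1+\eta_m)\big(W-\max_{j\in U}w(j)\big)\Big\}.$$
There is a leader exactly when $\Phi<W$. Also, $\Phi$ is at least the second largest weight in $U$.

**Lemma 3.** *If no test fails, then $\Phi\le e^{(1+25\epsilon)L}$ throughout the main stage.*

*Proof.* Consider one step of phase $m$. Write $\eta=\eta_m$, and mark the values after the step by primes. Note that $|\Delta(j)|\le1$.

If there is a leader $u$ and the answer eliminates it, then
$$\Phi'\le W'\le(1+\eta)(W-w(u))=\Phi.$$

In all other cases, the answer eliminates $p$-mass at least $\delta$, and
$$\Phi'\le G\,\Phi,\qquad\text{where } G=\sum_{j\in U'}p(j)(1+\eta\Delta(j)).$$
To see this, use $\Phi'\le W'$ when there is no leader, and $\Phi'\le(1+\eta)(W'-w'(u))$ when the leader survives.

If $\delta\ge\eta$, then $G\le(1-\delta)(1+\eta)\le1$. Suppose that $\delta<\eta$. We claim that $\max_jp(j)\le\eta$. Without a leader, this follows from step 4. With a leader $u$, each $j\ne u$ is separated from $u$ by some question, so $p(j)\le\delta$.

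By the choice of $a$, we have $c_m(a,p)\le\mathbb E_{\nu}[c_m(\cdot,p)]$. Average the tested inequalities (V4) over the vectors $a'$ used in phase $m-1$, taking any $a'$ if $m=1$. This gives
$$\sum_jp(j)\Delta(j)\le\delta/\eta+3\eta^2h_m+2\eta+\kappa.$$
Therefore
$$G\le1+\eta\sum_jp(j)\Delta(j)-\delta(1-\eta)\le1+\eta\,(3\eta^2h_m+3\eta+\kappa).$$

Phase $m$ has $2L/\eta_m$ steps, and the change of $\eta$ at its start multiplies $\Phi$ by at most $1+\eta_m$. Initially $\Phi\le M$. Summing over fewer than $M$ phases and using (1), we get
$$\ln\Phi\le L+\epsilon^2+2L(12\epsilon+3\epsilon^2+1/M)\le(1+25\epsilon)L.\qquad\square$$

**Lemma 4.** *If $\mathrm{Round}(x)$ returns a tree $T$, then $N(T,i)\le(2+O(\epsilon))\,d(i)\ln M$ for all $i$.*

*Proof.* Fix the target $i$. We first bound the cost of the opening. By the test of (V2), all items outside $S$ have budgets at least $h_1/\epsilon-\kappa\ge h_1/(2\epsilon)$. Step 2 asks fewer than $|S|$ questions, and $|S|+2\le\epsilon L$ for large $M$.

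By the tests of (V3), each question in step 3 eliminates either $u$ or at least a $1/(d(u)+\kappa)$ fraction of $U\setminus\{u\}$. So step 3 asks at most $(d(u)+\kappa)\ln M+1\le d(u)L+2$ questions.

If $d(i)\le h_1$, then $i\in S$ and $u=i$, and the search ends within $(1+\epsilon)L\,d(i)$ questions. Now let $d(i)>h_1$. Then step 3 runs only if $i\notin S$, in which case $d(u)\le h_1\le2\epsilon\,d(i)$. So the opening costs at most $3\epsilon L\,d(i)$.

Next we bound the weights from below. Suppose that $s$ steps of phase $m$ have been taken, with vectors $a_1,\dots,a_s$. We use $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. The linear terms of each completed phase $m'$ sum to $2L(\bar c_{m'}-\bar c_{m'-1})$, and these sums telescope. The quadratic terms total at most $\sum_{m'}n_{m'}\eta_{m'}^2\le2L\epsilon^2$. So every $j\in U$ satisfies
$$\ln w(j)\ge\frac{2L}{n_m}\Big[(n_m-s)\,\bar c_{m-1}(j)+\sum_{r=1}^sc_m(a_r,j)\Big]-2L\epsilon^2.\tag{2}$$

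Let $m$ be the least index such that $d(i)\le(\frac12-14\epsilon)h_{m-1}$. Then $m\ge3$. Suppose, for contradiction, that $|U|\ge2$ at the end of phase $m$. By the tests of (V1), all credits $c_{m-1}(a,i)$, $c_m(a,i)$, and $c_m(i,j)$ are at least $\frac12+14\epsilon-\kappa$.

By (2), $\ln w(i)\ge(1+27\epsilon)L$ throughout phase $m$. By Lemma 3, $w(i)>\Phi$, so $i$ is the leader in every step of the phase. Thus $a_r=i$ for all $r$. Applying (2) with $s=n_m$ now shows that *every* surviving item has weight at least $e^{(1+27\epsilon)L}$. Since $\Phi$ is at least the second largest weight, this contradicts Lemma 3.

The main stage therefore ends by phase $m$. By the minimality of $m$, the number of its questions is at most
$$Lh_m\le(1+2\epsilon)^4Lh_{m-2}\le\frac{(1+2\epsilon)^4}{\frac12-14\epsilon}\,L\,d(i).$$
Adding the opening and using $L\le(1+\epsilon)\ln M$ proves the lemma. □

*Proof of Theorem 2.* Fix a tree $T$ and let $\Psi=\|x-x^T\|_2^2$. The box of profiles has squared diameter at most $2M^5$, so $\Psi\le2M^5$.

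When a test fails, Lemma 2 gives $\langle g,x-x^T\rangle>\kappa$. Clipping does not increase $\Psi$. So each correction in step 1 changes $\Psi$ by at most
$$-\kappa^2/2+\kappa^2/4+\kappa^2/8=-\kappa^2/8.$$
Hence each episode has polynomially many corrections. Each weight in Algorithm 2 is a product of fewer than $M$ rationals with $O(\log M)$ bits, so each call to Round takes polynomial time in exact arithmetic.

Let $d_t$ be the budgets used for the search in episode $t$. Step 3 of Algorithm 3 changes $\Psi$ by at most $-2\epsilon(d_t(i_t)-N(T,i_t))+\epsilon^2$. Summing over any interval of episodes and using $N(T,i_t)\ge1$, we get
$$\sum_td_t(i_t)\le(1+\epsilon/2)\sum_tN(T,i_t)+M^5/\epsilon.$$
The theorem follows from Lemma 4. □

## 6. Hard Instances

We first show that the leading constants in Theorems 1 and 2 are optimal. Then we turn to Bayesian search.

### 6.1. Setup

Number the items in binary, and let $\mathcal F$ be a family of sets that covers $\mathcal I$. The pool $\mathcal Q_{\mathcal F}$ contains, for each $F\in\mathcal F$, the question "Is the item in $F$?". For each of the $\lceil\log_2M\rceil$ bits, it also contains "Is the item in $F$ with this bit equal to one?".

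**Lemma 5.** *In the pool $\mathcal Q_{\mathcal F}$:*

*(a) Any tree of depth $D$ yields, in polynomial time, a cover of $\mathcal I$ by at most $D+1$ sets of $\mathcal F$.*

*(b) If some $n$ sets of $\mathcal F$ cover every item at least $s\ge1$ times, then every sequence satisfies $\mathrm{OPT}\le\tau\big(\frac{n+1}{s+1}+\lceil\log_2M\rceil\big)$.*

*Proof.* The sets used on the all-no path cover every item except possibly its leaf, which proves (a). For (b), ask about the $n$ sets in a uniformly random order, and read the bits after the first positive answer. The expected position of that answer is at most $(n+1)/(s+1)$. Some order is no worse than the average. □

We use the sequence in which each $i_t$ is a deepest leaf of $T_t$. Since the algorithm is deterministic, this sequence can be fixed in advance.

### 6.2. Optimality

**Theorem 3.** *For all large $M$, there is a pool on which every $C$-competitive deterministic algorithm has $C\ge\ln M-7\ln\ln M-O(1)$.*

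*Proof.* We use the standard random gap instance for set cover. Let $\lambda=\ln M$ and $n=\lceil\lambda^6\rceil$. Put each item in each of $n$ sets independently with probability $\lambda^{-2}$.

By the Chernoff bound, with probability at least $1-Me^{-\lambda^2/2}$, every item is in at least $(1-1/\lambda)n/\lambda^2$ sets. Lemma 5(b) then gives $\mathrm{OPT}\le\tau(\lambda^2+O(\lambda))$.

Let $R=\lambda^2(\lambda-7\ln\lambda)$. A fixed subfamily of at most $R$ sets misses a given item with probability at least
$$(1-\lambda^{-2})^R\ge e^{-R(\lambda^{-2}+\lambda^{-4})}\ge\lambda^7/(eM).$$
So it is a cover with probability at most $e^{-\lambda^7/e}$. There are only $2^n$ subfamilies, so with high probability no cover has at most $R$ sets.

Fix a family with both properties. By Lemma 5(a), each episode costs the algorithm at least $R-1$. Letting $\tau\to\infty$ gives $C\ge(R-1)/(\lambda^2+O(\lambda))$, as claimed. □

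**Theorem 4.** *Let $0<\epsilon<1$. If a deterministic algorithm is efficiently $(2-\epsilon)\ln M$-competitive for all large $M$, then P = NP.*

*Proof.* For every $\gamma>0$, it is NP-hard to approximate set cover on $n$ elements within a factor of $(1-\gamma)\ln n$ (Dinur & Steurer, 2014, Corollary 1.5).

Given an instance with optimum $K$, let $\mathcal F$ consist of $r=\lceil\ln^2n\rceil$ disjoint copies of it. Then $M=rn$, $\ln M=(1+o(1))\ln n$, and $\log_2M=o(r)$. Lemma 5(b), applied to an optimal cover with $s=1$, gives $\mathrm{OPT}\le\tau(\frac12+o(1))rK$.

Run the algorithm on its deepest leaves for $\tau\ge b$ episodes. This takes polynomial time. The shallowest tree that it uses has depth at most
$$(2-\epsilon)\ln M\cdot\frac{\mathrm{OPT}}{\tau}+1\le(1-\epsilon/2+o(1))\,rK\ln n.$$
Convert this tree into a cover by Lemma 5(a), and keep the copy that uses the fewest sets. This solves the original instance with at most $(1-\epsilon/2+o(1))K\ln n$ sets. □

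### 6.3. Bayesian Search

**Theorem 5.** *Fix any Dirichlet prior and any tie-breaking rule.*

*(a) For all large $M$, there is a pool on which both SBS\* and SBS have competitive ratio $\Omega(\sqrt{M/\ln M})$.*

*(b) SBS\* is $4\sqrt M$-competitive on every pool.*

*Proof of (a).* Let $n=2^D$ be the largest power of two with $n\le M/3$, and let $K=\lceil\sqrt{M\ln M}\rceil$. Choose three disjoint sets of items: a cycle $A$ of $n+1$ items, a path $P$ of $n$ items, and a set $J$ of $K$ items. Let $Z=A\cup P\cup J$. The pool asks about membership in:

- every singleton;
- every interval of $A$ or $P$ with at most $n/2$ items;
- every set $A\setminus\{j\}$, where $j\in A$.

Let $T^0$ ask about some $A\setminus\{j\}$, bisect that set after a positive answer, bisect $P$ after a negative one, and finish with singletons, taking the items of $Z$ first. Then
$$\sum_{i\in Z}N(T^0,i)\le|Z|(D+1)+(K+2)(K+3)/2.\tag{3}$$

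In each episode, the target is an item of $Z$ that minimizes the score $w(i)-2\cdot\mathbb 1\{i\in J\}$. If it lies in $A$, we take the deepest among the lightest items of $A$. Eventually all scores differ by at most one. From then on, every item of $J$ is strictly heavier than every item of $A$. The normalized weights and the target frequencies converge to the uniform distribution on $Z$. By (3), $\mathrm{OPT}=O(\tau\ln M)$ for large $\tau$.

We claim that for large $t$, some lightest item of $A$ has depth at least $K$. More than a third of the targets lie in $A$ in the limit, so the claim gives the ratio $\Omega(K/\ln M)$.

We use the following observation. After a negative answer to $A\setminus\{j\}$, a question that is positive on an item of $J\cup\{j\}$ is positive on no other remaining item. So these $K+1$ items are separated one at a time, and their positions in the tree can be permuted freely.

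*SBS.* In the limit, each set $A\setminus\{j\}$ has between a third and a half of the weight. Every other set in the pool has less than a quarter. So the root is $A\setminus\{j\}$ for a lightest $j\in A$. While $j$ and two items of $J$ remain, singling out an item of $J$ is strictly more balanced than singling out $j$. Hence $j$ has depth at least $K$.

*SBS\*.* There are finitely many trees, so for large $t$ the tree $T_t$ minimizes $\sum_{i\in Z}N(T,i)$. Suppose that its root is not of the form $A\setminus\{j\}$. Then at most a quarter of $A\cup P$ answers positively. The binary entropy of $1/4$ is below $0.82$. So (V2), applied in both subtrees, shows that $A\cup P$ has total depth at least $(2n+1)(D+1.18)$. Only singletons split $J$, so $J$ has total depth at least $K(K-1)/2$. The sum exceeds the right side of (3) by at least $0.18(2n+1)-K(D+4)-3>0$, a contradiction.

So the root is some $A\setminus\{j\}$. By minimality, all items of that set have depth $D+1$. Since $T_t$ is also optimal for $w$, and the items of $J$ are heavier than $j$, the item $j$ is deepest in $J\cup\{j\}$. Its depth is therefore at least $K>D+1$. If some $j'\in A$ were lighter than $j$, rotating the cycle would exchange their depths and lower the cost. This proves the claim.

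*Proof of (b).* Let $T^*$ attain OPT, and let $X=\mathrm{OPT}+M\sum_i\alpha(i)$. In every episode, $\sum_jw(j)N(T_t,j)\le\sum_jw(j)N(T^*,j)\le X$.

Let $i=i_t$, $N=N(T_t,i)$, and $\ell=\lfloor N/2\rfloor$. Let $W$ be the weight of the node at depth $\ell$ on the path of $i$. All items below it have depth at least $\ell+1$, so $W\le X/(\ell+1)$.

Insert at this node the $N(T^*,i)$ questions that identify $i$ in $T^*$. This cannot improve $T_t$, so $w(i)(N-\ell)\le N(T^*,i)\,W$. Since $(N-\ell)(\ell+1)\ge N^2/4$, we obtain
$$N\le2\sqrt{N(T^*,i)\,X/w(i)}.$$

Suppose that item $i$ is the target $f_i$ times. Its first search costs at most $M$, and $w(i)\ge s$ after $s$ searches. By $\sum_{s\le f}s^{-1/2}\le2\sqrt f$ and the Cauchy–Schwarz inequality, the total cost is at most
$$M^2+4\sqrt X\sum_i\sqrt{f_i\,N(T^*,i)}\le M^2+4\sqrt M\,X.\qquad\square$$

## 7. Conclusions and Discussion

We determined the cost of deterministic repeated search without a model of the user. The optimal ratio is asymptotically $\ln M$, and it is $2\ln M$ in polynomial time unless P = NP. The factor of two has a simple source. A cover by $K$ sets finds an item after about $K/2$ questions on average, while an efficient algorithm can be forced to ask about $K\ln M$. Theorem 2 shows that branching, and items with very different budgets, add nothing to this leading term.

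Bayesian search fails for a different reason. A tree that is optimal on average can sacrifice the currently least popular item, and the sequence can always request that item next. Our lower bound concerns the Dirichlet algorithms as published. It does not cover the richer user models that Wen et al. (2013) suggest.

Our results are theoretical. The sharp constant of SRS applies only for very large $M$, and its additive term is a large polynomial. A practical algorithm with the same constant remains open, as does the $\sqrt{\ln M}$ gap in Theorem 5.

## References

Bentley, J. and McGeoch, C. Amortized analyses of self-organizing sequential search heuristics. *Communications of the ACM*, 28(4), 1985.

Carr, R., Fleischer, L., Leung, V., and Phillips, C. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

Dasgupta, S. Analysis of a greedy active learning strategy. In *NIPS 17*, 2005.

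Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

Fotakis, D., Kavouras, L., Koumoutsos, G., Skoulakis, S., and Vardas, M. The online min-sum set cover problem. In *ICALP*, 2020. arXiv:2003.02161.

Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

Garber, D. Efficient online linear optimization with approximation algorithms. In *NIPS*, 2017.

Kakade, S., Kalai, A., and Ligett, K. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3), 2009.

Korman, S. *On the Use of Randomization in the Online Set Cover Problem*. Master's thesis, Weizmann Institute of Science, 2004.

Kosaraju, S. R., Przytycka, T., and Borgstrom, R. On an optimal split tree problem. In *WADS*, 1999.

Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4), 1993.

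Sleator, D. and Tarjan, R. Self-adjusting binary search trees. *Journal of the ACM*, 32(3), 1985.

Szyfelbein, M. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

Vitter, J. Design and analysis of dynamic Huffman codes. *Journal of the ACM*, 34(4), 1987.

Wen, Z., Kveton, B., Eriksson, B., and Bhamidipati, S. Sequential Bayesian search. In *ICML*, 2013.

Young, N. Randomized rounding without solving the linear program. In *SODA*, 1995.

Zhuo, Z. and Nagarajan, V. A simple approximation algorithm for optimal decision tree. arXiv:2505.15641, 2025.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
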